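\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{On the critical exponents of proper kernel density estimators\\ on bounded supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel density estimator is called proper if it is a probability density on the support for every sample. We determine for which $L^p$ losses a proper estimator can reach the minimax rate $n^{-2/(d+4)}$ for twice differentiable densities on a compact subset of $\R^d$. The rate is attained on every compact set when $p<(d+4)/2$, on every Lipschitz domain when $p<(d+4)(d+1)/(2d)$, and on every convex body when $p<d+4$. None of the three exponents can be increased. On each convex body, the best risk at $p=d+4$ is larger by a factor of exact order $(\log n)^{1/(d+4)}$. On the simplex, and on every other convex polytope, we find the order of the best risk for all $p$. We also show that the growth of the variance near a facet, found by Leblanc and by Ouimet for Bernstein estimators, occurs for every proper estimator with uniformly small bias. The upper bounds rest on a duality between proper estimators and the approximation of semiconvex functions by few supporting paraboloids.
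\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega\subset\R^d$ be a compact set with Lebesgue measure $|\Omega|>0$, and fix $L>1/|\Omega|$. Let $\Sigma$ be the class of probability densities on $\Omega$ that extend to a function $f\in C^2(\R^d)$ with $|f|$, $|\nabla f|$ and $\|\nabla^2f\|$ bounded by $L$. Given independent observations $X_1,\dots,X_n$ with density $f\in\Sigma$, a \emph{kernel estimator} is a statistic
\begin{equation}\label{eq:kernel}
\hat f(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad x\in\Omega,
\end{equation}
where the measurable function $K$ may depend on $n$ but not on the data. The estimator is \emph{proper} if
\begin{equation}\label{eq:proper}
K\ge0\qquad\text{and}\qquad\int_\Omega K(x,y)\rd x=1\quad\text{for all }y\in\Omega .
\end{equation}
This says exactly that $\hat f$ is a probability density on $\Omega$ for every sample.

The model example is the Bernstein estimator on the simplex,
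\begin{equation}\label{eq:Bernstein}
\widetilde f_{n,m}(x)=\sum_{k}m^d\,\hat\pi_k\,P_{k,m-1}(x),
\end{equation}
where $\hat\pi_k$ is the fraction of the sample in the cube $(k/m,(k+1)/m]$ and the $P_{k,m-1}(x)$ are multinomial probabilities. It is proper when $d=1$. In higher dimensions it becomes proper after multiplication by a constant of the form $1+O(1/m)$.

For $1\le p<\infty$, define
\[
R_{n,p}(\hat f)=\sup_{f\in\Sigma}\Big(\EE\int_\Omega|\hat f-f|^p\Big)^{1/p},
\qquad
\RR_{n,p}(\Omega)=\inf_{\hat f\text{ proper}}R_{n,p}(\hat f),
\qquad
\varphi_n=n^{-2/(d+4)} .
\]
If $\Omega$ has an interior point, the classical minimax lower bound, applied inside a small cube, shows that no estimator of any kind has a risk of smaller order than $\varphi_n$; see \cite{HI90,BEK19}. We ask when $\RR_{n,p}(\Omega)$ is of order $\varphi_n$.

\section{Review of the literature and motivation}\label{sec:review}

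Vitale \cite{Vit75} introduced \eqref{eq:Bernstein} for $d=1$, and Tenbusch \cite{Ten94} treated $d=2$. The behaviour near the boundary was worked out by Leblanc \cite{Leb12} for $d=1$ and by Ouimet \cite{Oui21,Oui22} in all dimensions. The variance is of order $n^{-1}m^{d/2}$ in the interior and of order $n^{-1}m^{d/2}t^{-1/2}$ at distance $t$ from one facet. Where $j$ coordinates are of order $1/m$, the bias is still $O(1/m)$ but the variance is of order $n^{-1}m^{(d+j)/2}$. At a vertex, the best root mean squared error is therefore $n^{-1/(d+2)}$. In \cite{Oui22}, this increase of the variance is described as the cost of an estimator that is non-negative and needs no boundary correction. It is natural to ask whether the cost comes from the multinomial weights or from \eqref{eq:proper} itself, and how large it is in global terms.

Global results have been obtained one kernel at a time. Bertin and Klutchnikoff \cite{BK11} studied the beta kernel of Chen \cite{Che99}. Bertin, Genest, Klutchnikoff and Ouimet \cite{BGKO23} proved that the Dirichlet kernel estimator attains the rate $\varphi_n$ on the simplex for $p<3$ and for part of the range $3\le p<4$, and that it fails to do so for $p\ge4$. The gamma kernel is treated in \cite{Oui26}. These estimators are non-negative, but they integrate to one only asymptotically, and each is tied to a particular support.

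Other methods apply to more general supports. Reflection \cite{Sch85} and diffusion with a reflecting boundary \cite{BGK10} give proper estimators. With bandwidth $h$, their bias is of order $h$ rather than $h^2$ in a layer of width $h$, which spoils the rate as soon as $p>1$. Boundary kernels \cite{BEK19} and local polynomials \cite{BKO25,BK26} remove this bias, and the latter work on very irregular domains, but their kernels change sign. A non-negative estimate, or a true density, can be recovered from them by a nonlinear correction \cite{Gaj86,JF96}. The result is no longer of the form \eqref{eq:kernel}, in which each observation is replaced by its own probability distribution. Such nonlinear estimators are outside the scope of this paper.

\section{Contribution, outline and notation}

\subsection{Contribution}

We find the critical value $p_\star$ of the loss exponent for three classes of supports:
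\[
p_\star=\frac{d+4}{2}\ \ \text{(compact sets)},\qquad
p_\star=\frac{(d+4)(d+1)}{2d}\ \ \text{(Lipschitz domains)},\qquad
p_\star=d+4\ \ \text{(convex bodies)}.
\]
For $p<p_\star$, every support in the class carries a proper estimator with risk $O(\varphi_n)$. For $p>p_\star$ this is false, and we find the worst power of $n$ in the class. For convex bodies the threshold does not depend on the body: the rate $\varphi_n$ is attained if and only if $p<d+4$. In particular, the barrier $p=4$ of \cite{BK11,BGKO23} can be passed on every convex body by an estimator that integrates exactly to one. The variance $n^{-1}m^{d/2}t^{-1/2}$, on the other hand, cannot be improved by any proper estimator whose bias is uniformly $O(1/m)$.

The difficulty in the upper bounds is that \eqref{eq:proper} couples all the points $x$, so the kernel cannot be designed point by point. We keep the bins of the Bernstein estimator and choose the weights by a finite convex program. Its Lagrange multiplier is a function on $\Omega$ which almost dominates a family of paraboloids, one for each bin. The value of the program is then controlled by the number of paraboloids needed to approximate the upper envelope of the family. The three exponents come from three bounds on this number.

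The counting step is related to the theorem of Dudley \cite{Dud74} on polytopal approximation and to its volume-sensitive refinement by Arya, Arya, da Fonseca and Mount \cite[Theorem~4.2]{AAFM}. We prove the version that we need with the logarithmic Laplace transform, borrowing ideas from Klartag \cite{Kla06} and from Bubeck and Eldan \cite{BE19}. The use of convex duality to design linear estimators is classical; see, e.g., \cite{Don94}.

Two questions are left open. We do not decide whether a logarithm is needed at $p=p_\star$ in the first two classes. For $p>d+4$, we determine the exact order of the risk for convex polytopes but not for all convex bodies.

\subsection{Outline}

Section~\ref{sec:upper} defines the estimator and states the upper bounds. Section~\ref{sec:lower} states the lower bounds and their consequences. Sections~\ref{sec:proof.upper} and~\ref{sec:proof.lower} contain the corresponding proofs. Two geometric lemmas are proved in Appendix~\ref{sec:tech}.

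\subsection{Notation}

The letters $c$ and $C$ denote positive constants that depend only on $\Omega$, $L$ and $p$, and may change from line to line. We write $u\asymp v$ if $cv\le u\le Cv$. The sample size $n$ is always taken large enough. The symbol $|\cdot|$ is the Euclidean norm of a vector or the Lebesgue measure of a set, $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $B_r$ is the closed ball of radius $r$ about the origin. A convex body is a compact convex set with non-empty interior. Polytopes are full-dimensional, and Lipschitz domains are taken closed.

\section{Results for the estimator $\hat f_{n,m}$}\label{sec:upper}

In this section, $\Omega$ satisfies one of the following assumptions. Each of them fixes two quantities $\gamma$ and $\rho_n$.
\begin{itemize}
\item[(A)] $\Omega$ is any compact set of positive measure. Then $\gamma=1$ and $\rho_n=1$.
\item[(B)] $|\Omega\cap(x+B_r)|\ge cr^d$ for all $x\in\Omega$ and $0<r\le1$. Then $\gamma=1+1/d$ and $\rho_n=n^{-1/(d+2)}$.
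\item[(C)] $\Omega$ is a convex body. Then $\gamma=2$ and $\rho_n=n^{-1/(d+2)}$.
\end{itemize}
Lipschitz domains and convex bodies satisfy (B). In each case we put
\[
p_\star=\gamma\,(d+4)/2 .
\]
A translation and a dilation affect only the constants, so we assume that $\Omega\subseteq B_1$ and, under (C), that the origin is an interior point of $\Omega$.

Fix $p>2$ and let $m=\lceil1/\varphi_n\rceil$. Let $C_k$, $k\in I$, be those sets $\Omega\cap(k/m,(k+1)/m]$ that have positive measure. Write $\mu_k=|C_k|$ and pick $x_k\in C_k$. For $w,g\in\R^I$, let $\langle w,g\rangle=\sum_\ell\mu_\ell w_\ell g_\ell$. Inside these brackets, a function $g$ stands for the vector $(g(x_\ell))_{\ell\in I}$. Define
\[
b_k(w)=|\langle w,1\rangle-1|+\Big|\sum_\ell\mu_\ell w_\ell(x_\ell-x_k)\Big|+\sum_\ell\mu_\ell w_\ell|x_\ell-x_k|^2,
\qquad s(w)=\frac1n\max_\ell w_\ell .
\]
These measure the bias at $x_k$ and the variance of the weights $w$. A matrix $W$ with rows $w_k\in\R^I$ is \emph{admissible} if
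\[
w_{k\ell}\ge0\quad\text{and}\quad\sum_k\mu_kw_{k\ell}=1\quad\text{for all }\ell .
\]
For such a matrix, write $b_k=b_k(w_k)$, $s_k=s(w_k)$ and
\[
P(W)=\sum_k\mu_k\big(b_k^p+s_k^{p/2}\big).
\]
The admissible matrices form a compact set, which contains the constant matrix $1/|\Omega|$. From now on, $W$ is a solution of the convex program
\begin{equation}\label{eq:program}
\text{minimize}\quad\frac1p\sum_k\mu_k\big(b_k^p+2s_k^{p/2}\big)\quad\text{over all admissible matrices.}
\end{equation}
We remove the rows in $T=\{k:\max(b_k,s_k)>1\}$ and spread their mass evenly:
\[
w'_k=w_k\ind_{\{k\notin T\}}+\bar w,\qquad\bar w=\frac1{|\Omega|}\sum_{i\in T}\mu_iw_i .
\]
The new matrix is again admissible. If $\hat\pi_\ell$ is the fraction of the sample in $C_\ell$, our estimator is
\[
\hat f_{n,m}(x)=\sum_{\ell\in I}\hat\pi_\ell\,w'_{k\ell},\qquad x\in C_k .
\]
It is proper, with $K=w'_{k\ell}$ on $C_k\times C_\ell$ and $K=1/|\Omega|$ on the remaining null set.

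The first lemma bounds the risk by the value of the program.

\begin{lemma}[Risk of $\hat f_{n,m}$]\label{lem:risk}
If $P(W)\le1$, then $R_{n,p}(\hat f_{n,m})^p\le C\{P(W)+\varphi_n^p\}$.
\end{lemma}

The second lemma describes the dual solution. Put $\eta=2^{-p-3}$ and $\eps_{\min}=7\sqrt d/(\eta m)$, so that $\eps_{\min}\asymp\varphi_n$. The numbers $2^j\eps_{\min}$, $j\ge0$, are called \emph{levels}.

\begin{lemma}[Dual bound on $P(W)$]\label{lem:dual}
There are a bounded measurable function $\lambda$ on $\Omega$, levels $\eps_k$ and polynomials $q_k$ of degree at most two, $k\in I$, with the following properties.
\begin{itemize}
\item[(a)] On $B_2$, we have $|q_k|\le13\eps_k^{p-1}$ and $|\nabla q_k|\le7\eps_k^{p-1}$, and $q_k+\eps_k^{p-1}|\cdot|^2$ is convex.
\item[(b)] $\int_\Omega(q_k-\eta\eps_k^p-\lambda)_+\le\eps_k^{p-2}/n$.
\item[(c)] With $F=\max_k(q_k-3\eta\eps_k^p)$, we have $P(W)\le2\int_\Omega(F-\lambda)+C\varphi_n^p$.
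\end{itemize}
\end{lemma}

By (b), each paraboloid rises above $\lambda$ only slightly. The next lemma shows that the same is true of the envelope $F$. It is the only step that uses the geometry of $\Omega$.

\begin{lemma}[Envelope bound]\label{lem:envelope}
Assume (A), (B) or (C). Then properties (a) and (b) imply
\[
\int_\Omega(F-\lambda)\le C\sum_{\text{levels }\eps\le C\rho_n}\eps^p\,(\varphi_n/\eps)^{p_\star}.
\]
\end{lemma}

The three lemmas give our main result.

\begin{theorem}[Upper bounds for proper estimators]\label{thm:upper}
Assume (A), (B) or (C). Then
\[
\RR_{n,p}(\Omega)\le C\times
\begin{cases}
\varphi_n,&1\le p<p_\star,\\
\varphi_n(\log n)^{1/p},&p=p_\star,\\
\varphi_n^{p_\star/p}\rho_n^{1-p_\star/p},&p>p_\star .
\end{cases}
\]
The last line equals $n^{-1/p}$ under (A), $n^{-\{1+(d+1)/(2p)\}/(d+2)}$ under (B), and $n^{-(1+d/p)/(d+2)}$ under (C).
\end{theorem}

\begin{remark}
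The proof of Lemma~\ref{lem:risk} does not use that $f$ integrates to one over $\Omega$. The kernel can therefore be built separately on each piece of a finite partition of the support. Hence the bounds for (C) also hold for finite unions of convex bodies with disjoint interiors, such as non-convex polyhedra.
\end{remark}

\section{Results for arbitrary proper estimators}\label{sec:lower}

In this section, $\hat f$ is any estimator \eqref{eq:kernel} with $K\ge0$. Let $\sigma^2(x)$ be the variance of $\hat f(x)$ under the uniform density on $\Omega$, and let
\[
b(x)=\Big|\int_\Omega K(x,y)\rd y-1\Big|+\Big|\int_\Omega(y-x)K(x,y)\rd y\Big|+\int_\Omega|y-x|^2K(x,y)\rd y .
\]
We first relate these two functions to the risk.

\begin{lemma}[Bias and variance of a non-negative kernel]\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(a)] We have $b(x)\le C\sup_{f\in\Sigma}|\EE\hat f(x)-f(x)|$. If $p\ge2$, then $\|b\|_p+\|\sigma\|_p\le CR_{n,p}(\hat f)$.
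\item[(b)] If $b(x)\le1/4$ and $K(x,\cdot)$ gives mass at least $1/4$ to a subset of $\Omega$ of measure at most $v\le c$, then $\sigma^2(x)\ge c/(nv)$.
\end{itemize}
\end{lemma}

The next theorem shows that the variance profile of Bernstein estimators is forced by \eqref{eq:proper}. Write $\delta(x)=\dist(x,\partial\Omega)$ and $D_t=\{x\in\Omega:t/2<\delta(x)\le t\}$.

\begin{theorem}[Variance of a proper estimator near the boundary]\label{thm:variance}
Let $\Omega$ be a convex body and let $\hat f$ be proper. If $0<t\le c$, $0<\eps\le ct$ and $\int_{\{\delta\le2t\}}b\le\eps t$, then
\[
\sigma^2(x)\ge c\,n^{-1}\eps^{-d/2}t^{-1/2}
\]
on a subset of $D_t$ of measure at least $|D_t|/2$.
\end{theorem}

\begin{remark}
If the bias is $O(1/m)$ uniformly in $x$ and $f$, we may take $\eps\asymp1/m$. The variance is then at least of order $n^{-1}m^{d/2}t^{-1/2}$, for $t$ ranging from a multiple of $1/m$ up to a constant. Non-negativity alone does not imply this, since an ordinary kernel with bandwidth $m^{-1/2}$ has variance $O(n^{-1}m^{d/2})$ at distance $t>m^{-1/2}$.
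\end{remark}

We can now show that the three exponents are sharp.

\begin{theorem}[Lower bounds for proper estimators]\label{thm:lower}
Let $p\ge2$.
\begin{itemize}
\item[(i)] For every convex body, $\RR_{n,d+4}(\Omega)\ge c\,\varphi_n(\log n)^{1/(d+4)}$.
\item[(ii)] For every convex polytope, $\RR_{n,p}(\Omega)\ge c\,n^{-(1+d/p)/(d+2)}$.
\item[(iii)] There is a Lipschitz domain with $\RR_{n,p}(\Omega)\ge n^{-\{1+(d+1)/(2p)\}/(d+2)-o(1)}$ along a subsequence.
\item[(iv)] There is a compact set with non-empty interior and $\RR_{n,p}(\Omega)\ge n^{-1/p-o(1)}$ along a subsequence.
\end{itemize}
\end{theorem}

The ratio $\rho_n/\varphi_n$ is a positive power of $n$, and $\RR_{n,p}(\Omega)\ge c\,\RR_{n,d+4}(\Omega)$ for $p\ge d+4$ by H\"older's inequality. Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with the classical lower bound, therefore give two corollaries.

\begin{corollary}[Critical exponents]
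For compact sets, for Lipschitz domains and for convex bodies, $p_\star$ is the supremum of the exponents $p$ such that $\RR_{n,p}(\Omega)=O(\varphi_n)$ for every $\Omega$ in the class. For each convex body, $\RR_{n,p}(\Omega)\asymp\varphi_n$ if and only if $p<d+4$, and $\RR_{n,d+4}(\Omega)\asymp\varphi_n(\log n)^{1/(d+4)}$.
\end{corollary}

\begin{corollary}[Best risk on the simplex]
If $\Omega$ is the simplex, or any other convex polytope, then
\[
\RR_{n,p}(\Omega)\asymp
\begin{cases}
n^{-2/(d+4)},&1\le p<d+4,\\
n^{-2/(d+4)}(\log n)^{1/(d+4)},&p=d+4,\\
n^{-(1+d/p)/(d+2)},&p>d+4 .
\end{cases}
\]
\end{corollary}

Finally, on irregular supports, the integral condition in \eqref{eq:proper} can by itself cost a power of $n$.

\begin{proposition}[Cost of integrating to one]\label{prop:gap}
There are a compact set $\Omega\subset\R$ and a subsequence along which, for every $p>10$, some non-negative kernel estimator has risk $O(n^{-1/3})$, whereas $\RR_{n,p}(\Omega)\ge n^{-3/10-1/(3p)-o(1)}$.
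\end{proposition}

\section{Proof of the results for the estimator $\hat f_{n,m}$}\label{sec:proof.upper}

\subsection{Proof of Lemma~\ref{lem:risk}}

Write $P=P(W)$. For $k\in T$ we have $1+b_k+s_k\le3(b_k^p+s_k^{p/2})$. Since $\langle w_k,1\rangle\le1+b_k$, it follows that $\langle\bar w,1\rangle+s(\bar w)\le CP$. Put $b'_k=b_k(w'_k)$ and $s'_k=s(w'_k)$. Then
\[
b'_k\le b_k+CP,\quad s'_k\le s_k+CP\quad(k\notin T),\qquad\qquad
b'_k\le1+CP,\quad s'_k\le CP\quad(k\in T).
\]
As $\sum_{k\in T}\mu_k\le P\le1$ and $p>2$, we obtain
\begin{equation}\label{eq:trimmed}
b'_k+s'_k\le C\quad\text{for all }k,\qquad\sum_k\mu_k\big\{(b'_k)^p+(s'_k)^{p/2}\big\}\le CP .
\end{equation}

Let $x\in C_k$. The cells have diameter at most $\sqrt d/m$ and $\langle w'_k,1\rangle\le C$. Taylor's formula at $x_k$ thus gives
\[
|\EE\hat f_{n,m}(x)-f(x)|\le|\langle w'_k,f\rangle-f(x_k)|+C/m\le Lb'_k+C/m .
\]
The variable $Y=K(x,X_1)$ satisfies $0\le Y\le ns'_k$ and $\EE Y\le C$. By Rosenthal's inequality \cite{Ros70},
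\[
\EE|\hat f_{n,m}(x)-\EE\hat f_{n,m}(x)|^p\le C\big\{(n^{-1}\EE Y^2)^{p/2}+n^{1-p}\EE Y^p\big\}
\le C\big\{(s'_k)^{p/2}+(s'_k)^{p-1}\big\}\le C(s'_k)^{p/2}.
\]
Integrate over $x$ and use \eqref{eq:trimmed}. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $\mathcal Q_k$ be the set of functions $q(y)=a+\theta\cdot(y-x_k)-|y-x_k|^2$ with $|a|\le1$ and $|\theta|\le1$. Let $\mathcal G$ be the set of vectors $g\ge0$ with $\langle g,1\rangle=1/n$. Both sets are convex and compact, and for all $w\in\R^I$,
\begin{equation}\label{eq:support}
b_k(w)=\max_{q\in\mathcal Q_k}\{q(x_k)-\langle w,q\rangle\},\qquad s(w)=\max_{g\in\mathcal G}\langle w,g\rangle .
\end{equation}
With respect to $\langle\cdot,\cdot\rangle$, the subgradients of $b_k$ and $s$ at $w$ are therefore the vectors $-q$ and $g$, where $q$ and $g$ are maximizers in \eqref{eq:support}.

Replace $b_k$ and $s_k$ by their positive parts in \eqref{eq:program}. This changes nothing on admissible matrices, and it makes the objective a finite convex function on $\R^{I\times I}$. The constraints are affine, so the Kuhn--Tucker conditions hold at $W$ \cite[Theorems~28.2 and~28.3]{Roc70}. They provide $\lambda\in\R^I$ and, for each $k$, maximizers $q$ and $g$ in \eqref{eq:support} at $w=w_k$, such that $q_k=b_k^{p-1}q$ and $g_k=s_k^{p/2-1}g$ satisfy
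\begin{equation}\label{eq:KKT}
q_k(x_\ell)-\lambda_\ell\le g_{k\ell}\quad\text{for all }\ell,\qquad\text{with equality if }w_{k\ell}>0 .
\end{equation}
Consequently,
\[
\langle w_k,\lambda\rangle=\langle w_k,q_k\rangle-\langle w_k,g_k\rangle=q_k(x_k)-b_k^p-s_k^{p/2}.
\]
Multiply by $\mu_k$ and sum over $k$. By admissibility the left side becomes $\sum_\ell\mu_\ell\lambda_\ell$, so
\begin{equation}\label{eq:value}
P(W)=\sum_k\mu_k\{q_k(x_k)-\lambda_k\}.
\end{equation}

Regard $\lambda$ as the function equal to $\lambda_\ell$ on $C_\ell$ and to zero elsewhere. Let $\eps_k$ be the smallest level that is at least $\max(b_k,s_k^{1/2})$. Property (a) holds because $|y-x_k|\le3$ on $B_2$. It shows that the oscillation of $q_k$ on any cell is at most $7\sqrt d\,\eps_k^{p-1}/m\le\eta\eps_k^p$. By \eqref{eq:KKT}, we thus have $q_k-\eta\eps_k^p-\lambda\le g_{k\ell}$ on $C_\ell$. Since $\langle g_k,1\rangle=s_k^{p/2-1}/n\le\eps_k^{p-2}/n$, this proves (b).

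For $y\in C_k$, we have $q_k(x_k)\le q_k(y)+\eta\eps_k^p\le F(y)+4\eta\eps_k^p$. Also $\sum_k\mu_k\eps_k^p\le2^pP(W)+|\Omega|\eps_{\min}^p$. As $4\eta\,2^p=1/2$, identity \eqref{eq:value} yields
\[
P(W)\le\int_\Omega(F-\lambda)+\tfrac12P(W)+C\varphi_n^p,
\]
which is (c). \qed

\subsection{Proof of Lemma~\ref{lem:envelope}}

Write $\tilde q_k=q_k-3\eta\eps_k^p$. For $x\in\Omega$, choose $k(x)$ with $F(x)=\tilde q_{k(x)}(x)$, and put
\[
\eps(x)=\eps_{k(x)},\qquad Q_x=q_{k(x)}-\eta\,\eps(x)^p .
\]

\emph{Step 1: the levels $\eps(x)$ are bounded.} If $\eps_k\ge26/\eta$, then $|q_k|\le\eta\eps_k^p/2$ by (a), and so $\tilde q_k\le-\frac52\eta\eps_k^p$. Let $i\in I$ be an index of smallest level. If $\eps_i\ge26/\eta$, then $F\le-\frac52\eta\eps_i^p\le q_i-2\eta\eps_i^p$ on $\Omega$. In that case (b) gives
\[
\int_\Omega(F-\lambda)\le\eps_i^{p-2}/n-\eta|\Omega|\eps_i^p\le0,
\]
and we are done. Otherwise $F\ge\tilde q_i\ge-C$ on $\Omega$, so an index of large level cannot attain the maximum. Hence there is a constant $M\ge1$ such that $\eps(x)\le M$ for all $x\in\Omega$.

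\emph{Step 2: selection of few paraboloids.} Fix a level $\eps$ for which $E_\eps=\{x\in\Omega:\eps(x)=\eps\}$ is not empty. Define
\[
F_\eps=\max_{k:\,\eps_k\le\eps}\tilde q_k,\qquad
U=\eps^{1-p}F_\eps+|\cdot|^2+\dist(\cdot,\conv\Omega),\qquad\tau=\eta\eps/M\le1 .
\]
By (a), the function $\eps^{1-p}F_\eps+|\cdot|^2$ is convex, and $U$ is convex and $12$-Lipschitz on $B_2$. For $x\in E_\eps$, let $\cE_x$ be the ellipsoid given by Lemma~\ref{lem:ellipsoids} for this $U$ and $\tau$.

Let $x\in E_\eps$ and $V=\eps^{1-p}\tilde q_{k(x)}+|\cdot|^2$. Then $V$ is convex, $V\le U$ and $V(x)=U(x)$. For $z\in5\cE_x$, Lemma~\ref{lem:ellipsoids}(ii) gives
\[
(U-V)(x+z)\le(U-V)(x+z)+(U-V)(x-z)\le U(x+z)+U(x-z)-2U(x)\le\eta\eps .
\]
Since $F_\eps-\tilde q_{k(x)}\le\eps^{p-1}(U-V)$, we conclude that
\begin{equation}\label{eq:local}
F_\eps\le Q_x-\eta\eps^p\quad\text{on }x+5\cE_x .
\end{equation}
Let $S_\eps$ be a maximal subset of $E_\eps$ such that the sets $x+\cE_x$, $x\in S_\eps$, are pairwise disjoint. It is finite by Lemma~\ref{lem:ellipsoids}(i). By maximality and Lemma~\ref{lem:ellipsoids}(iii), the sets $x+5\cE_x$, $x\in S_\eps$, cover $E_\eps$. If $E_\eps$ is empty, put $S_\eps=\emptyset$.

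\emph{Step 3: summation over the levels.} For $y\in\Omega$, let $\bar\eps(y)$ be the largest level $\eps$ such that $y\in x+5\cE_x$ for some $x\in S_\eps$. By the covering property, $\bar\eps(y)\ge\eps(y)$, and therefore $F(y)=F_{\bar\eps(y)}(y)$. From \eqref{eq:local},
\[
F(y)-\lambda(y)\le\sum_\eps\sum_{x\in S_\eps}\{Q_x(y)-\lambda(y)\}_+-\eta\,\bar\eps(y)^p .
\]
The ellipsoids of a given level are disjoint and the levels are dyadic, so
\[
\sum_\eps\sum_{x\in S_\eps}\eps^p\,\ind_{x+\cE_x}(y)\le2\,\bar\eps(y)^p .
\]
Combine the last two inequalities, integrate over $\Omega$ and use (b):
\[
\int_\Omega(F-\lambda)\le\sum_\eps\eps^p\sum_{x\in S_\eps}\Big\{\frac1{n\eps^2}-\frac\eta2\,|\Omega\cap(x+\cE_x)|\Big\}.
\]
A term can be positive only if $|\Omega\cap(x+\cE_x)|\le v$, where $v=2/(\eta n\eps^2)$. By Lemma~\ref{lem:count}, the inner sum is at most
\[
C(v\tau^{-d/2})^\gamma\le C(n\eps^{(d+4)/2})^{-\gamma}=C(\varphi_n/\eps)^{p_\star}.
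\]
Under (A), only levels $\eps\le M$ occur. Under (B) or (C), Lemma~\ref{lem:count} shows that there is no positive term unless $v\ge c\tau^d$, that is, unless $\eps\le Cn^{-1/(d+2)}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $p>2$. Lemmas~\ref{lem:dual} and~\ref{lem:envelope} give
\[
P(W)\le C\varphi_n^p+C\varphi_n^{p_\star}\sum_{\text{levels }\eps\le C\rho_n}\eps^{p-p_\star}.
\]
The sum is geometric. It is $O(\varphi_n^{p-p_\star})$ if $p<p_\star$, $O(\log n)$ if $p=p_\star$, and $O(\rho_n^{p-p_\star})$ if $p>p_\star$. In each case $P(W)\to0$, and Lemma~\ref{lem:risk} gives the claim. For $p\le2$, use the estimator built for the exponent $9/4<p_\star$ and apply H\"older's inequality. \qed

\section{Proof of the results for arbitrary proper estimators}\label{sec:proof.lower}

\subsection{Proof of Lemma~\ref{lem:basic}}

Let $f_0=1/|\Omega|$. Let $g$ be one of the functions $y_1,\dots,y_d,|y|^2$, and let $\bar g$ be its mean over $\Omega$. Since $L>f_0$, the density $f_0+\kappa(g-\bar g)$ belongs to $\Sigma$ for a small constant $\kappa>0$, after a smooth cutoff away from $\Omega$. Together with $f_0$, these $d+2$ densities span a space that contains $1$, the coordinates of $y-x$, and $|y-x|^2$, with coefficients bounded uniformly in $x\in\Omega$. The bias is linear in the density. Hence $b(x)$ is at most $C$ times the sum of the $d+2$ absolute biases at $x$, and $\|b\|_p\le CR_{n,p}(\hat f)$ by Jensen's inequality. For $p\ge2$ we also have $\sigma(x)^p\le\EE|\hat f(x)-f_0|^p$ under $f_0$. This proves (a).

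In (b), the Cauchy--Schwarz inequality gives $\int K(x,y)^2\rd y\ge1/(16v)$, while $\int K(x,y)\rd y\le5/4$. Thus $n\sigma^2(x)\ge f_0/(16v)-2f_0^2\ge c/v$. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}

The function $\delta$ is concave on $\Omega$, and $|\nabla\delta|=1$ almost everywhere. Its level sets at small heights bound convex sets that lie between a fixed ball and $\Omega$. By the coarea formula, for $t\le c$,
\begin{equation}\label{eq:shell}
|D_t|\ge ct,\qquad|\{\delta\le2t\}|\le Ct .
\end{equation}
Let $G(u)=(1-u/(2t))_+^2$, which is convex and non-increasing, and let $\chi=G\circ\delta$. At a point $x$ where $\delta$ is differentiable, put $\zeta=\nabla\delta(x)\cdot(y-x)$. Concavity gives $\delta(y)\le\delta(x)+\zeta$, so
\[
\chi(y)\ge G(\delta(x)+\zeta)\ge\chi(x)+G'(\delta(x))\,\zeta+\tfrac14\ind_{D_t}(x)\min(\zeta^2/t^2,1).
\]
Multiply by $K(x,y)$ and integrate in both variables. By \eqref{eq:proper}, the left side becomes $\int_\Omega\chi$. The functions $\chi$ and $G'\circ\delta$ vanish on $\{\delta>2t\}$ and are bounded in absolute value by $1/t$. Therefore
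\[
\int_{D_t}\int_\Omega K(x,y)\min(\zeta^2/t^2,1)\rd y\rd x\le\frac4t\int_{\{\delta\le2t\}}b\le4\eps .
\]
By \eqref{eq:shell} and Markov's inequality, there is a constant $C_1$ such that, on at least half of $D_t$,
\[
\int_\Omega K(x,y)\min(\zeta^2/t^2,1)\rd y\le C_1\eps/t\qquad\text{and}\qquad b(x)\le C_1\eps .
\]
Take such a point $x$, and assume $4C_1\eps\le t\le1$. The total mass of $K(x,\cdot)$ is at least $3/4$. Each of the sets $\{\zeta^2>4C_1\eps t\}$ and $\{|y-x|^2>4C_1\eps\}$ carries mass at most $1/4$. The rest of $\Omega$ has measure at most $C\eps^{d/2}t^{1/2}$, and Lemma~\ref{lem:basic}(b) applies. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:basic}(a), it suffices to bound $\|b\|_p+\|\sigma\|_p$ from below.

\emph{(i)} Let $p=d+4$. For each dyadic $t\in[Cn^{-2/(d+5)},c]$, the number $\eps=(n^2t)^{-1/(d+4)}$ satisfies $\eps\le ct$, $t\eps^p=n^{-2}$ and $n^{-1}\eps^{-d/2}t^{-1/2}=\eps^2$. Either $\int_{\{\delta\le2t\}}b>\eps t$, or Theorem~\ref{thm:variance} gives $\sigma\ge c\eps$ on half of $D_t$. In both cases,
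\begin{equation}\label{eq:dichotomy}
t\Big(\frac1t\int_{\{\delta\le2t\}}b\Big)^p+\int_{D_t}\sigma^p\ge c\,n^{-2}.
\end{equation}
Let $b^*$ be the decreasing rearrangement of $b$. By \eqref{eq:shell} and Hardy's inequality, the sum over $t$ of the first term in \eqref{eq:dichotomy} is at most
\[
C\int_0^\infty\Big(\frac1u\int_0^ub^*\Big)^p\rd u\le C\|b\|_p^p .
\]
The sets $D_t$ are disjoint and there are at least $c\log n$ values of $t$. Hence $\|b\|_p^p+\|\sigma\|_p^p\ge cn^{-2}\log n$.

\emph{(ii)} Let $x_0$ be a vertex, and choose $\theta$ such that $\theta\cdot(y-x_0)\ge|y-x_0|$ on $\Omega$. Let $\eps=n^{-1/(d+2)}$ and $x\in\Omega\cap(x_0+B_\eps)$. If $b(x)\le\eps$, then
\[
\int_\Omega|y-x_0|K(x,y)\rd y\le\theta\cdot\int_\Omega(y-x_0)K(x,y)\rd y\le C\eps .
\]
So $K(x,\cdot)$ gives mass at least $1/4$ to $x_0+B_{C\eps}$, and $\sigma^2(x)\ge c/(n\eps^d)=c\eps^2$. Thus $b+\sigma\ge c\eps$ on a set of measure at least $c\eps^d$.

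\emph{(iii)} For $d=1$ this follows from (ii), so let $d\ge2$. For $j\ge1$, put
\[
n_j=2^{j^2},\qquad\eps_j=n_j^{-1/(d+2)},\qquad Z_j=\big(\eps_j^{1/2}\,\mathbb Z^{d-1}\big)\cap[4^{-j},2\cdot4^{-j}]^{d-1}.
\]
With $Z=\{0\}\cup\bigcup_jZ_j$, consider the Lipschitz domain
\[
\Omega=\big\{(u,t)\in[0,1]^{d-1}\times\R:\ \dist(u,Z)\le t\le d\big\}.
\]
Take $n=n_j$ and $\eps=\eps_j$ with $j$ large, and note that $4^j=n^{o(1)}$. The cones $\{|u-z|\le t\le\eps\}$, $z\in Z_j$, are disjoint subsets of $\Omega$. Their total measure is at least $c(4^{-j}\eps^{-1/2})^{d-1}\eps^d=n^{-o(1)}\eps^{(d+1)/2}$.

Let $x$ lie in one of these cones, and suppose that $b(x)\le\eps$. The last coordinate $y_d$ is non-negative on $\Omega$, and $\int(y_d+|y-x|^2)K(x,y)\rd y\le C\eps$. So $K(x,\cdot)$ gives mass at least $1/4$ to
\[
\{y\in\Omega:\ y_d\le C\eps,\ |y-x|\le C\eps^{1/2}\}.
\]
Every point of this set is within $C\eps$ of $Z\times\{0\}$. Only a bounded number of points of $Z\times\{0\}$ are within $C\eps^{1/2}$ of $x$, because $Z_j$ is at distance at least $4^{-j}/2$ from the rest of $Z$. The set thus has measure at most $C\eps^d$, and $\sigma(x)\ge c\eps$. It follows that $\|b\|_p+\|\sigma\|_p\ge n^{-o(1)}\eps^{1+(d+1)/(2p)}$.

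\emph{(iv)} Keep $n_j=2^{j^2}$. Let $\Omega$ be the union of $[-1,0]^d$ and of the balls $A_j$ with centre $(4^{-j},0,\dots,0)$ and radius $n_j^{-1/d}$, for $j$ large. The ball $A_j$ is at distance at least $4^{-j}/2$ from the rest of $\Omega$. Let $n=n_j$ and $x\in A_j$. If $b(x)\le16^{-j-1}$, then $K(x,\cdot)$ gives mass at least $1/2$ to $A_j$, and so $\sigma(x)\ge c$. Hence $\|b\|_p+\|\sigma\|_p\ge c\,16^{-j}n^{-1/p}$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}

For $j\ge3$, let $N=2^{j!}$, $n=N^{15}$ and $a=2^{-j}$. Let $A_j$ be the union of closed intervals $I_0,\dots,I_{N+1}$, where $I_i$ has left endpoint $a+iN^{-7/2}$. The intervals $I_0$ and $I_{N+1}$ have length $N^{-5}$. The other ones, called short, have length $N^{-6}$. Put $\Omega=[-1,0]\cup\bigcup_jA_j$. Fix a large $j$ and write $A=A_j$. Then $|A|=3N^{-5}$, the diameter of $A$ is at most $3N^{-5/2}$, and $A$ is at distance at least $c2^{-j}$ from the rest of $\Omega$.

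For the upper bound, let $K(x,\cdot)$, for $x\in I_i$, be the mixture of the uniform densities on $I_0$ and $I_{N+1}$ with weights $1-i/(N+1)$ and $i/(N+1)$. On $[-1,0]$ and on the earlier clusters, use a histogram with bin lengths between $N^{-5}$ and $2N^{-5}$. At all these points, $b(x)\le CN^{-5}$ and $K(x,\cdot)\le N^5$. As in the proof of Lemma~\ref{lem:risk}, the pointwise $L^p$ error is $O(N^{-5})$. On the later clusters, whose measure is $O(N^{-5(j+1)})$, set $K=0$. The risk is $O(N^{-5})=O(n^{-1/3})$.

Now let $K$ be proper, and put $\chi(y)=(y-a)^2\ind_A(y)$. For $x\in A$ and $y\in\Omega$,
\[
\chi(y)\ge\chi(x)+2(x-a)(y-x)+(y-x)^2\ind_A(y)-C4^jN^{-5/2}(y-x)^2 .
\]
Integrate against $K(x,y)$ over $A\times\Omega$. By \eqref{eq:proper}, the left side gives at most $\int_A\chi$, so
\[
\int_A\int_A(y-x)^2K(x,y)\rd y\rd x\le C4^jN^{-5/2}\int_Ab .
\]
Let $\kappa$ be a small constant. If $\int_Ab>\kappa4^{-j}N^{-9/2}|A|$, then $\|b\|_p\ge\kappa4^{-j}N^{-9/2}|A|^{1/p}$. Otherwise, Markov's inequality shows that, on half of the union of the short intervals,
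\[
\int_A(y-x)^2K(x,y)\rd y\le C\kappa N^{-7}\qquad\text{and}\qquad b(x)\le C\kappa4^{-j}.
\]
The gaps between the intervals have length at least $N^{-7/2}/2$. For small $\kappa$, the kernel at such a point therefore gives mass at least $1/4$ to its own interval, and $\sigma^2(x)\ge c/(nN^{-6})=cN^{-9}$. In both cases,
\[
\|b\|_p+\|\sigma\|_p\ge c\,4^{-j}N^{-9/2-5/p}=n^{-3/10-1/(3p)-o(1)}.
\]
Lemma~\ref{lem:basic}(a) completes the argument. \qed

\appendix

\section{Technical lemmas}\label{sec:tech}

The first lemma attaches to each point an ellipsoid on which a given convex function is nearly affine. These ellipsoids play the role of the Macbeath regions in \cite{AAFM}. Its constants depend only on $d$.

\begin{lemma}\label{lem:ellipsoids}
Let $U$ be convex and $12$-Lipschitz on $B_2$, and let $0<\tau\le1$. There are ellipsoids $\cE_x$, $x\in B_1$, centred at the origin, such that:
\begin{itemize}
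\item[(i)] $B_{c\tau}\subseteq\cE_x$ and $5\cE_x\subseteq B_{\sqrt\tau/2}$;
\item[(ii)] $U(x+z)+U(x-z)-2U(x)\le\tau$ for all $z\in5\cE_x$;
\item[(iii)] if $x+\cE_x$ meets $x'+\cE_{x'}$, then $x'\in x+5\cE_x$;
\item[(iv)] if the sets $x+\cE_x$, $x\in S$, are pairwise disjoint, then $\sum_{x\in S}|\cE_x|^{-1}\le C\tau^{-d}$.
\end{itemize}
\end{lemma}

We use two facts about a random vector $\xi$ with density proportional to $e^{-V}$ on a convex body, where $V$ is convex and continuous. First, $\EE Z^4\le C(\EE Z^2)^2$ for every affine function $Z$ of $\xi$, by Borell's lemma \cite{Bor74}. Second,
\begin{equation}\label{eq:entropy}
\EE V(\xi)\le\min V+d .
\end{equation}
To see \eqref{eq:entropy}, assume that $\min V=V(0)=0$, and set $V=\infty$ outside the body. By convexity, $t^d\int e^{-tV}=\int e^{-tV(u/t)}\rd u$ is non-decreasing in $t$. Differentiate at $t=1$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:ellipsoids}]
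For $\xi\in B_{12}$, let $U^*(\xi)=\max_{y\in B_2}\{\xi\cdot y-U(y)\}$. At interior points of $B_2$ the subgradients of $U$ lie in $B_{12}$, so
\begin{equation}\label{eq:biconjugate}
U(y)=\max_{\xi\in B_{12}}\{\xi\cdot y-U^*(\xi)\},\qquad|y|<2 .
\end{equation}
Define
\[
\Lambda(y)=\log\int_{B_{12}}\exp\Big(\frac{\xi\cdot y-U^*(\xi)}\tau\Big)\rd\xi,\qquad y\in\R^d,
\]
and let $\EE_y$ be the expectation under the log-concave density proportional to the integrand. Then $\tau\nabla\Lambda(y)=\EE_y\xi$, and $\tau^2\nabla^2\Lambda(y)$ is the covariance matrix of $\xi$. Put
\[
H(y)=\nabla^2\Lambda(y)+\tau^{-1}\mathrm{Id},\qquad\|z\|_y^2=z\cdot H(y)z .
\]
We have
\begin{equation}\label{eq:norms}
\tau^{-1/2}|z|\le\|z\|_y\le13\,\tau^{-1}|z| .
\end{equation}

Let $\bar\xi=\xi-\EE_y\xi$. The derivative of $y\mapsto\|z\|_y^2$ in the direction $u$ is $\tau^{-3}\EE_y[(\bar\xi\cdot u)(\bar\xi\cdot z)^2]$. By the Cauchy--Schwarz inequality and the fourth moment bound, its absolute value is at most $C\|u\|_y\|z\|_y^2$. Taking $z=u$ shows that $t\mapsto1/\|u\|_{x+tu}$ is $C$-Lipschitz. Hence $\|u\|_{x+tu}\le2\|u\|_x$ for $0\le t\le1$ when $\|u\|_x$ is small. Integrating the logarithmic derivative of $\|z\|_{x+tu}$, we find a constant $c_1\le1/2$ such that
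\begin{equation}\label{eq:slow}
\tfrac12\|z\|_x\le\|z\|_y\le2\|z\|_x\quad\text{for all }z,\qquad\text{whenever }\|y-x\|_x\le c_1 .
\end{equation}
Set $c_0=c_1/(10d+10)$ and $\cE_x=\{z:\|z\|_x\le c_0\}$. Then (i) follows from \eqref{eq:norms}.

For (ii), relations \eqref{eq:entropy} and \eqref{eq:biconjugate} give, for $|x|,|y|<2$,
\[
U(y)\le\EE_y[\xi\cdot y-U^*(\xi)]+d\tau\le U(x)+\tau\nabla\Lambda(y)\cdot(y-x)+d\tau .
\]
Apply this with $y=x\pm z$, where $x\in B_1$ and $\|z\|_x\le c_1$. By \eqref{eq:slow},
\[
U(x+z)+U(x-z)-2U(x)\le\tau\int_{-1}^1\|z\|_{x+tz}^2\rd t+2d\tau\le(2d+2)\tau .
\]
The left side is convex in $z$ and vanishes at $z=0$. It is therefore at most $\tau$ when $\|z\|_x\le c_1/(2d+2)=5c_0$.

For (iii), let $y$ belong to both ellipsoids. By \eqref{eq:slow}, $\|\cdot\|_x\le2\|\cdot\|_y\le4\|\cdot\|_{x'}$. Thus $\|x'-x\|_x\le\|y-x\|_x+4\|y-x'\|_{x'}\le5c_0$.

For (iv), the map $y\mapsto y+\tau\nabla\Lambda(y)$ is the gradient of a strictly convex function, so it is injective. It sends $B_2$ into $B_{14}$, and its Jacobian is $\tau^d\det H(y)$. By \eqref{eq:slow}, this Jacobian is at least $c\tau^d|\cE_x|^{-2}$ on $x+\cE_x$. Hence $\sum_{x\in S}c\tau^d|\cE_x|^{-1}\le|B_{14}|$.
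\end{proof}

The second lemma counts the ellipsoids that contain little of $\Omega$. It produces the three values of $\gamma$.

\begin{lemma}\label{lem:count}
Assume (A), (B) or (C), with $\Omega$ normalized as in Section~\ref{sec:upper}. In Lemma~\ref{lem:ellipsoids}, suppose also that $U-\dist(\cdot,\conv\Omega)$ is convex. Let $S\subseteq\Omega$ be a set of $N$ points such that the sets $x+\cE_x$, $x\in S$, are pairwise disjoint and satisfy $|\Omega\cap(x+\cE_x)|\le v$. Then
\[
Nv\le C\,(v\tau^{-d/2})^\gamma .
\]
Under (B) or (C), moreover, $N=0$ unless $v\ge c\tau^d$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:count}]
The last claim follows from $B_{c\tau}\subseteq\cE_x$. For the first, Lemma~\ref{lem:ellipsoids}(iv) gives
\begin{equation}\label{eq:count}
N\le C\tau^{-d}\max_{x\in S}|\cE_x| .
\end{equation}

Under (A), we use $|\cE_x|\le C\tau^{d/2}$, and \eqref{eq:count} gives $Nv\le Cv\tau^{-d/2}$.

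Under (B), let $r$ be the smallest semi-axis of $\cE_x$. Then $cr^d\le|\Omega\cap(x+B_r)|\le v$, and the other semi-axes are at most $\sqrt\tau$. So $|\cE_x|\le Cv^{1/d}\tau^{(d-1)/2}$, and \eqref{eq:count} gives $Nv\le C(v\tau^{-d/2})^{1+1/d}$.

Under (C), Lemma~\ref{lem:ellipsoids}(ii) and the convexity of $U-\dist(\cdot,\Omega)$ give $\dist(x+z,\Omega)\le\tau$ for all $z\in\cE_x$. Fix $r_0>0$ with $B_{r_0}\subseteq\Omega$, and let $\alpha=(1+\tau/r_0)^{-1}$. Then
\[
\alpha(x+\cE_x)\subseteq\alpha(\Omega+B_\tau)\subseteq\Omega,\qquad
\alpha(x+\cE_x)-x\subseteq\cE_x+B_{\tau/r_0}\subseteq C_1\cE_x,
\]
for a constant $C_1\ge1$. Shrink $\alpha(x+\cE_x)$ towards $x$ by the factor $1/C_1$. As $\Omega$ is convex and contains $x$, the resulting set lies in $\Omega\cap(x+\cE_x)$. Therefore $(\alpha/C_1)^d|\cE_x|\le v$, and \eqref{eq:count} gives $Nv\le C(v\tau^{-d/2})^2$.
\end{proof}

\end{document}
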